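# GROUP RISK CERTIFICATION AT EVERY COVERAGE LEVEL WITH OPTIMAL MULTIPLICITY COST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A selective predictor that must be safe in each of $K$ groups needs labels from all of them. The recent SPARC method certifies $M$ thresholds per group through a union bound, and its guarantee charges order $\kappa\log(KM\kappa/\delta)$ labels to a group of difficulty $\kappa$. We show that adaptive allocation removes almost all of this logarithm. Our method, RACE, turns arbitrary one-group tests of constant confidence into a simultaneous, anytime-valid certifier. It is given a number $m$ of groups that may be left behind, but no coverage target. At every coverage level that the tests can reach, it certifies all but $m$ groups after $O(H[\log((m+1)/\delta)+\mathrm{Ent}])$ labels, plus a term involving only $m+1$ copies of the largest requirement. Here $H$ is the sum of the one-group requirements and $\mathrm{Ent}=O(\log\log K)$ is the entropy of their scales. A lower bound matches the main term for every profile of large enough requirements, even for certifiers that are told the level and choose their inputs. For $m=0$, the additive term is also necessary at almost all scales. With prediction-powered tests, the guarantee needs neither a fixed control-variate coefficient nor a slack condition on the unlabeled pool. Every fixed allocation can lose a factor of order $\log K$, even when the groups are identical.

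## 1 INTRODUCTION

A classifier that may abstain trades coverage for accuracy through a confidence threshold (Geifman & El-Yaniv, 2017). Labeled data can certify that the error rate on accepted inputs is at most $\alpha$ (Angelopoulos et al., 2025). Abstention can affect groups very differently (Jones et al., 2021), so one often wants a certificate for each group, all valid together.

Anonymous (2026) studies the label cost of such certificates. Their method, SPARC, is valid simultaneously over groups, thresholds and time. Given one safe target per group, its empirical-Bernstein variant certifies all targets, with probability at least $1-K\delta''$, within

$$O\Big(\sum_{g}\kappa_g\log\frac{KM\kappa_g}{\delta\delta''}\Big),\qquad \kappa_g=\frac{\sigma_g^2}{(c_g\Delta_g)^2}+\frac{W}{c_g\Delta_g},\tag{1}$$

labels. Here $c_g$ is the acceptance rate, $\Delta_g$ the risk margin, $\sigma_g^2$ the variance left after imputation and $W$ a bound on the importance weights. The accompanying lower bounds contain none of the factors $\log K$, $\log M$ and $\log\kappa_g$. The rule that SPARC uses without targets, which labels the least-covered group, has no cost guarantee. We ask which logarithms are necessary, and what it costs not to know the attainable coverage.

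**Approach.** RACE (Rank-Adjusted Certification by Egalitarian sweeps) repeatedly tests the least-covered groups at growing sample sizes. The confidence demanded of a test depends on how many groups have already needed that sample size. A group in a crowd is tested cheaply, and a group that stands out is tested with care. The errors of these tests turn out to be summable over an unbounded run without a union bound over all groups or levels.

The closest results concern best-arm identification. Aronow et al. (2026) and Yao et al. (2026) prove the gap-entropy conjecture of Chen & Li (2016). For one target per group, no group left behind and a known common noise scale, our bound has the same form as theirs, and we claim no novelty for that case. Their procedures make one final decision, at a cost measured in inverse squared gaps. Ours attains the bound at every level within one run, tolerates infeasible groups, and inherits the requirements of any one-group test.

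**Contributions.**

- We prove simultaneous, anytime-valid risk control from one-group tests that are sound only at error level $1/4$ (Theorem 1).
- At every level, the label cost depends on the number of groups left behind and on an entropy of order at most $\log\log K$ (Theorem 2). This improves equation 1 under weaker assumptions (Corollary 1).
- Lower bounds for fully adaptive certifiers match the main term for every $m$, and the additive term for $m=0$ (Theorem 3).
- Fixed allocations must pay $\log K$, even when they are chosen with knowledge of the instance (Theorem 4).

## 2 PROBLEM SETUP

**Risk and levels.** An input $X$ from group $g\in[K]$ has a score $s(X)$, and its label reveals a loss $L\in[0,1]$. Thresholds $\tau_{g,1}\ge\dots\ge\tau_{g,M}$ are fixed before calibration, and we call the index $u\in[M]$ a *level*. A level may represent the same coverage in all groups. The case $M=1$ gives pre-specified targets.

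Let $A_{g,u}=\mathbf 1\{s(X)\ge\tau_{g,u}\}$. Let $P_g$ be the law in group $g$, possibly conditioned on a region containing all its acceptance regions. Put

$$c_{g,u}=\mathbb E_gA_{g,u}>0,\qquad R_{g,u}=\mathbb E_g[L\mid A_{g,u}=1],\qquad \Delta_{g,u}=\alpha-R_{g,u}.$$

Level $u$ is *unsafe* for $g$ if $R_{g,u}>\alpha$. Let $u_g^\star$ be the first unsafe level, or $M+1$ if there is none. Risk need not be monotone in $u$.

**Validity and cost.** A certifier is *$\delta$-valid* if, on every instance, it ever certifies an unsafe pair $(g,u)$ with probability at most $\delta$. Fix $\delta\le1/2$ and a *tolerance* $m\in\{0,\dots,K-1\}$, and write $d=m+1$. The cost $T(u)$ is the number of labels used until at least $K-m$ groups are certified at level $u$.

**Probes.** For every $g$ and integer $j\ge0$ we are given a *probe of size $2^j$*. It uses at most $2^j$ fresh labels from group $g$ and returns $U\in\{0,\dots,M\}$. Calls are independent, and the law of $U$ depends only on $(g,j)$. Write $p_{g,j}(u)=P(U\ge u)$.

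The probes are *sound for $g$* if $p_{g,j}(u_g^\star)\le1/4$ for all $j$. A number $n_g\ge1$ is a *requirement* of $g$ at level $u$ if $p_{g,j}(u)\ge3/4$ for some $2^j\le n_g$. We assume no monotonicity in $j$. Any $1/4$-valid certifier for one group, including one that samples actively, gives sound probes by returning its longest certified prefix of levels.

**Profiles and notation.** For a profile $(n_g)_{g\in\mathcal G}$ with largest entry $n_{\max}$, define

$$H=\sum_{g\in\mathcal G}n_g,\qquad \pi_j=\frac1H\sum_{g:\,2^j\le n_g<2^{j+1}}n_g,\qquad \mathrm{Ent}=\sum_j\pi_j\log\frac1{\pi_j}.$$

This is the gap entropy of Chen & Li (2016), applied to requirements. It is zero for equal requirements and never exceeds $1+\log(4+\log_2K)$ (Appendix A.4). We write $\log_+x=\max(\log x,0)$, and $C$ denotes an absolute constant that may change between occurrences.

## 3 RACE: RANK-ADJUSTED CERTIFICATION BY EGALITARIAN SWEEPS

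Probes are combined into votes, votes into sweeps, and two sweeps make an epoch.

**Votes.** A vote has a group $g$, a scale $j$, an integer confidence $\ell\ge2$ and a quota $\theta$. For each $k=0,\dots,j$, it calls $32(\ell+1+j-k)$ probes of size $2^k$. Let $V_k$ be the largest $u\in\{0,\dots,M\}$ such that at least a fraction $\theta$ of these calls return $u$ or more. The vote returns $V=\max_kV_k$.

**Lemma 1.** *A vote uses at most $128\,\ell\,2^j$ labels. For every level $u$:*

*(a) if $p_{g,k}(u)\le\theta-1/8$ for all $k\le j$, then $P(V\ge u)\le e^{-\ell}$;*

*(b) if $p_{g,k}(u)\ge\theta+1/8$ for some $k\le j$, then $P(V<u)\le e^{-\ell}$.*

**Sweeps.** Set $\ell_0=\lceil3\log(6d/\delta)\rceil\ge8$ and $\epsilon=e^{-\ell_0}$. Epoch $i\ge1$ has parameters

$$b=2^i,\qquad \omega_i=2\log i,\qquad J_i=\Big\lfloor\log_2\frac{b\,\ell_0}{32\,d\,(\ell_0+\omega_i)}\Big\rfloor.\tag{2}$$

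The top scale $J_i$ is nondecreasing in $i$. We run only epochs with $J_i\ge0$, so $i\ge5$. A sweep starts from given values $y_1,\dots,y_K$ and step counters $t_g=0$, and repeats the following.

1. Let $\hat u$ be the $d$-th smallest value. A group is *eligible* if $y_g\le\hat u$ and it is not retired. Stop if no group is eligible. Otherwise choose the eligible group with lexicographically smallest $(t_g,y_g,g)$.
2. Put $t=t_g$ and $j=\min(t,J_i)$. If $t=j$, the group *enters* scale $j$. Its *rank* $r$ is its position in the order of entry to scale $j$ in this sweep. Request a vote at scale $j$ with confidence
$$\ell=\ell_0+(t-j)+\Big\lceil\log_+\frac{b}{r2^j}+\omega_i\mathbf 1\{r\le d\}\Big\rceil.\tag{3}$$
The vote is *guarded* if $r\le d$. Its *charge* is $\ell2^j$.
3. Stop if the total charge would exceed $b\ell_0$. Otherwise run the vote, set $y_g\leftarrow\max(y_g,V)$ and increase $t_g$ by one. If the vote was guarded and $j=J_i$, retire $g$ for the rest of the sweep.

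**Algorithm 1** RACE

> **Input:** probes, tolerance $m$, error level $\delta$.
>
> Set the stored levels $z_g=0$ for all $g$.
>
> **for** each epoch $i$ with $J_i\ge0$, in increasing order, **do**
>
> 1. Run a *strict* sweep with $\theta=5/8$ from $y=0$. Let $\hat u_{\rm s}$ be its final $d$-th smallest value.
> 2. Run a *lenient* sweep with $\theta=3/8$ from $y=z$. After each guarded vote of this sweep, set $z_g\leftarrow\max(z_g,V)$. Let $y$ be the final values and $\hat u_{\rm l}$ the $d$-th smallest.
> 3. For each $g$, certify all levels up to $\min(y_g,\hat u_{\rm s},\hat u_{\rm l})$.
>
> **end for**

Two quotas are used because a probe may succeed with any probability between $1/4$ and $3/4$. Consider the first size at which it succeeds half the time. The strict sweep rarely passes a group before that size, and the lenient sweep rarely holds it back afterwards.

**A prediction-powered probe.** We use the increments of Anonymous (2026). Let $\tilde L=\tilde L(X)\in[0,1]$ be a fixed imputed loss and $\nu_{g,u}=\mathbb E_g[(\tilde L-\alpha)A_{g,u}]$. From unlabeled pools, compute bounds $\bar\nu_{g,u}$ such that $P(\bar\nu_{g,u}<\nu_{g,u})\le\delta_U/d$ for each pair separately, for example as in Maurer & Pontil (2009). Draw labeled inputs independently of the pools from a fixed proposal $Q_g$ with known $w=dP_g/dQ_g\le W$. For $\lambda\in[0,1]$, put

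$$D_{g,u}(\lambda)=w(X)\big[L-\alpha-\lambda(\tilde L-\alpha)\big]A_{g,u}+\lambda\bar\nu_{g,u}.$$

Given the pools, this variable lies within $2W$ of its mean. Denote its variance by $\sigma^2_{g,u}(\lambda)$. Its mean is $-\gamma_{g,u}(\lambda)$, where

$$\gamma_{g,u}(\lambda)=c_{g,u}\Delta_{g,u}-\lambda(\bar\nu_{g,u}-\nu_{g,u}).$$

A probe of size $2^j<8$ returns $0$. A larger probe splits its labels into eight equal blocks. Level $u$ *passes* if some $\lambda\in[0,1]$ makes all eight block sums of $D_{g,u}(\lambda)$ at most $-10W$. The probe returns the largest $u$ such that levels $1,\dots,u$ all pass. Define

$$\kappa_g(u)=\max\Big\{1,\ \inf_\lambda\Big[\frac{\max_{u'\le u}\sigma^2_{g,u'}(\lambda)}{\min_{u'\le u}\gamma_{g,u'}(\lambda)^2}+\frac W{\min_{u'\le u}\gamma_{g,u'}(\lambda)}\Big]\Big\},\tag{4}$$

where the infimum is over those $\lambda\in[0,1]$ for which all the margins $\gamma_{g,u'}(\lambda)$, $u'\le u$, are positive.

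**Proposition 1.** *Condition on the pools. These probes are sound for $g$ if $u_g^\star=M+1$ or $\bar\nu_{g,u_g^\star}\ge\nu_{g,u_g^\star}$. Whenever $\kappa_g(u)$ is finite, $2^{25}\kappa_g(u)$ is a requirement of $g$ at level $u$.*

## 4 THEORY

### 4.1 VALIDITY

Call the $d$ groups with the smallest $u_g^\star$ *critical*, breaking ties by index.

**Theorem 1** (Simultaneous, anytime validity)**.** *If the probes are sound for the critical groups, RACE ever certifies an unsafe pair with probability at most $\delta$. With prediction-powered probes, RACE is $(\delta+\delta_U)$-valid.*

The guarantee covers the whole run, so it holds at every budget and every data-dependent stopping time. The epochs do not receive a summable error budget. Instead, the proof bounds their errors by the decrements of a potential function (Appendix A.3).

### 4.2 LABEL COMPLEXITY AT EVERY LEVEL

**Theorem 2** (Label complexity of RACE)**.** *Let $u$ be any level and $\mathcal G$ any set of $K-m$ groups with requirements $(n_g)_{g\in\mathcal G}$ at level $u$. Put*

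$$\Psi=H\Big(\log\frac d\delta+\mathrm{Ent}\Big)+d\,n_{\max}\Big(\log\frac d\delta+\log\log(16n_{\max})\Big).\tag{5}$$

*Then $\mathbb E\,T(u)\le C\Psi$, and $P\{T(u)>C2^k\Psi\}\le(\delta/4)^{k+1}$ for every integer $k\ge0$.*

The algorithm knows none of $u$, $\mathcal G$ and $(n_g)$. Nothing is assumed about the other $m$ groups or about higher levels.

**Corollary 1** (Prediction-powered certification)**.** *Use prediction-powered probes and condition on any realized pools. Theorem 2 holds, with a larger absolute constant, for every finite profile with $n_g\ge\kappa_g(u)$.*

To compare with SPARC, take its targets as a single level and set $m=0$. Its analysis fixes $\lambda$ and assumes the slack condition $\lambda(\bar\nu-\nu)\le c\Delta/2$. This gives $\kappa_g(1)\le4\kappa_g$, so equation 1 improves to

$$O\Big(\sum_g\kappa_g\Big(\log\frac1\delta+\mathrm{Ent}\Big)+\kappa_{\max}\log\log(16\kappa_{\max})\Big).$$

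The corollary also competes with the best coefficient. Since $\lambda=0$ is allowed, it remains informative when the slack condition fails.

### 4.3 LOWER BOUNDS: WHICH LOGARITHMS ARE NECESSARY

Let losses be binary, and let all groups share an input law and one target with acceptance indicator $A$. Fix a conditional error probability $\eta_0(x)$ whose selective risk is exactly $\alpha$. Assume that $v=\eta_0(1-\eta_0)$ is at least $v_0>0$. A group of *type* $n\in[4/v_0,\infty]$ has

$$P(L=1\mid X=x)=\eta_0(x)-A(x)\sqrt{v(x)/n}.$$

With $\bar v=\mathbb E[\sqrt vA]$, a finite type equals $\bar v^2/(c\Delta)^2$, the active variance order identified by Anonymous (2026). Groups of type $\infty$ lie on the boundary of safety.

RACE attains requirements of order $n$ on this family. Take $\tilde L=\eta_0$, $\lambda=1$ and the defensive proposal $dQ/dP=\frac12+\sqrt vA/(2\bar v)$ of that paper. Then $W=2$. Since $\mathbb E[(L-\eta_0)^2\mid X]\le3v/2$, we have $\sigma^2\le3\bar v^2$. Hence $\kappa_g(1)\le16n$ whenever $n\ge\bar v^{-2}$ and the slack condition holds.

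**Theorem 3** (Lower bounds)**.** *Let $\delta\le1/16$. Take $K-m$ groups of finite types $(n_g)$ and $m$ groups of type $\infty$. Consider any $\delta$-valid certifier. It may know the input law and $\eta_0$, and may choose groups and inputs adaptively. Let $\bar T$ be its expected cost, averaged over the $K!$ assignments of types to groups.*

*(a) Even if the certifier is designed for this profile,*

$$\bar T\ge\frac H{23}\Big(\log\frac d\delta+\mathrm{Ent}\Big).$$

*(b) Fix the certifier and all types but one finite type, which is set to $2^j\ge4/v_0$. For every $N$, we have $\bar T\ge\frac18\,2^j\log N$ for all but at most $\sqrt N$ of these integers $j\le N$.*

Part (a) matches the first term of equation 5, although the certifier is told the target. For $m=0$, part (b) shows that the remaining iterated logarithm is necessary outside a set of scales of density zero.

### 4.4 ADAPTIVE VERSUS FIXED ALLOCATION

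**Theorem 4** (Fixed allocations pay for multiplicity)**.** *In the setting of Theorem 3, let $m=0$ and $n_1\ge\dots\ge n_K$. Suppose a $\delta$-valid certifier takes a fixed number $B_g$ of labels from each group and certifies all targets with probability at least $3/4$. The numbers $B_g$ may be tailored to the instance, and the inputs may be chosen adaptively. Then*

$$\sum_gB_g\ge\frac12\sum_{g=1}^Kn_g\log g.$$

The gain from adaptivity in Anonymous (2026) comes from a mismatch between shares and requirements. Theorem 4 shows a further gain that remains when the shares are ideal.

## 5 EXAMPLES

**Identical groups.** Table 1 takes $K\ge2$ groups of the same large type $n$, with $m=0$, fixed $\delta\le1/16$ and pools satisfying the slack condition. Once $K\ge\log\log n$, RACE is optimal up to a constant and beats every fixed allocation by a factor of order $\log K$.

Table 1: Labels needed to certify $K$ identical groups.

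| Certifier | Labels |
|---|---|
| SPARC-EB with round-robin stopping | $O(Kn\log(KMn))$ |
| Best fixed allocation | $\Omega(Kn\log K)$ |
| RACE | $O(Kn+n\log\log n)$ |
| Any valid certifier | $\Omega(Kn)$ |

**Unknown attainable coverage.** Suppose that risks increase with the level, that $c_{g,1}\ge c_{g,M}/2$, and that the imputer is the conditional risk. Suppose also that $\bar\nu_{g,u'}-\nu_{g,u'}\le c_{g,1}\Delta_{g,u}/2$ for $u'\le u$, with $\Delta_{g,u}>0$. At $\lambda=1$ the variances increase with the level, and every margin in equation 4 is at least $c_{g,u}\Delta_{g,u}/4$. Thus $\kappa_g(u)$ is at most 16 times the single-target difficulty of $\tau_{g,u}$ in equation 1. Not knowing the target changes the bound by a constant factor, however fine the grid.

**Infeasible groups.** Suppose that $m$ targets are unsafe and the others have requirement $n$. RACE certifies the others with $O(Kn\log(d/\delta)+dn\log\log(16n))$ labels.

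## 6 RELATED WORK

**Risk control and prediction-assisted inference.** The problem, increments and defensive proposal come from Anonymous (2026), who build on prediction-powered inference (Angelopoulos et al., 2023a;b) and active risk control (Xu et al., 2024). Zhou et al. (2026) obtain first-order optimal labeling designs for sequential tests. Khosravi & Huo (2026) study anytime-valid selective risk, and Aldirawi & Guo (2026) study group-conditional conformal risk control. Our probe uses agreement between blocks in place of a variance estimate, as does the HulC (Kuchibhotla et al., 2024).

**Multiplicity under adaptive sampling.** The reduction to critical groups combines intersection–union testing (Berger, 1982), fixed-sequence testing as used by Angelopoulos et al. (2025), and step-down reasoning (Holm, 1979). For noisy bits of equal, known difficulty, Feige et al. (1994) showed that the logarithm in computing a threshold function depends on the threshold. Median elimination removes $\log K$ from approximate best-arm selection (Even-Dar et al., 2006). Kaufmann et al. (2018) give asymptotically optimal tests for the smallest of several means. Theorem 4 applies the classical second-moment method; Castro (2014) discusses the corresponding adaptivity gap in sparse detection.

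**Gap entropy.** Growing budgets with error allowances proportional to sampling weight are due to Chen et al. (2017). The split into hard and easy groups, with an exponential moment for premature decisions, appears in Aronow et al. (2026). Yao et al. (2026) apply an epoch-dependent penalty only when few arms remain, much as our guarded votes do. We add entry ranks, stored levels and paired sweeps, which handle all levels, infeasible groups and arbitrary probes. Theorem 3 follows these papers in using symmetrization, sample-count windows and Gibbs' inequality, with a different reference law. Part (b) is a form of the bound of Farrell (1964).

## 7 DISCUSSION

With adaptive allocation, the multiplicity cost of group certification is set by the groups left behind and by the spread of the requirements. RACE certifies no group beyond the level reached by all but $m$ groups. SPARC's certificates are valid under any predictable allocation, so they can be computed from the same labels and added, with a separate error budget.

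The constants are large, and we make no empirical claim. The cost at a level depends on all lower levels, and the tolerance is an input. The lower bounds hold for each profile within the family of Section 4.3, not for every distribution. For $m\ge1$, we have not shown that the additive term in equation 5 is tight.

## A PROOFS

### A.1 PROOF OF LEMMA 1

The number of labels is at most

$$32\cdot2^j\sum_{k\ge0}2^{-k}(\ell+1+k)=64(\ell+2)2^j\le128\,\ell\,2^j.$$

We have $V_k\ge u$ exactly when at least a fraction $\theta$ of the probes of size $2^k$ return $u$ or more. By Hoeffding's inequality, this fraction deviates from $p_{g,k}(u)$ by at least $1/8$ in a given direction with probability at most $e^{-(\ell+1+j-k)}$. This proves (b). Summing over $k\le j$ proves (a). □

### A.2 STRUCTURE OF A SWEEP

We let the algorithm run forever. In each sweep, we realize the vote of group $g$ at step $t$ by evaluating the quantile function of its law at a uniform variable $\xi_{g,t}$. These variables are independent across groups, steps and sweeps. Thus a vote that returns less than $u$ with conditional probability $q$ does so exactly when $\xi_{g,t}\le q$.

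For a fixed level $u\ge1$, call a group *low* while $y_g<u$.

**Lemma 2.** *In every sweep of epoch $i$:*

*(a) the sum of $2^j$ over all executed votes is at most $b$;*

*(b) for each group, the sum of $e^{-\ell}$ over its votes is at most $2\epsilon$, and the sum over its guarded votes is at most $2\epsilon/i^2$;*

*(c) at each scale, the groups that enter while low precede all other entrants.*

*Proof.* Every charge is at least $\ell_02^j$, which gives (a).

Let $r_j$ be the rank of a given group at scale $j$. At least $r_j$ votes were run at that scale, so $\sum_jr_j2^j\le b$ by (a). Equation 3 gives

$$e^{-\ell}\le\epsilon\,e^{-(t-j)}\,r_j2^j/b,\tag{6}$$

with an extra factor $i^{-2}$ for guarded votes. Since $\sum_{k\ge0}e^{-k}\le2$, part (b) follows.

For (c), suppose that $g'$ enters scale $j$ with $y_{g'}\ge u$ and that $g$ enters it later while low. When $g'$ was chosen, $g$ was not retired, $t_g\le j=t_{g'}$ and $y_g<u\le y_{g'}\le\hat u$. So $g$ was eligible and had priority, a contradiction. □

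### A.3 PROOF OF THEOREM 1

Fix a critical group $g^*$ with $u=u^\star_{g^*}\le M$. We first bound the probability that $g^*$ is ever certified at level $u$.

For each $g$, let $n_g^\circ=\min\{2^j:p_{g,j}(u)\ge1/2\}$, with $\min\emptyset=\infty$. In epoch $i$, call $g$ *hard* if $n_g^\circ>2^{J_i}$ and *easy* otherwise. By soundness, $g^*$ is always hard. Give hard groups weight $x_g=1$ and easy groups weight $x_g=n_g^\circ/b\le1$. Let $h_i\ge1$ be the number of hard groups, $S_i$ the total weight of the easy groups, and $F_i=h_i+S_i$. From one epoch to the next, no weight increases and every easy weight halves. Hence

$$F_i-F_{i+1}\ge S_i/2.\tag{7}$$

**The strict sweep.** Let $\rho_i$ be the probability that $\hat u_{\rm s}\ge u$ in epoch $i$. Call a vote *premature* if $2^j<n_g^\circ$. By Lemma 1(a), it returns at least $u$ with conditional probability at most $e^{-\ell}$. Let $Z$ be the sum of $x_g$ over the premature votes that do so.

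Groups that receive a non-premature vote are easy, and their total weight is at most one by Lemma 2(a). If $\hat u_{\rm s}\ge u$, at most $m$ groups end low, so $Z\ge F_i-d$.

Since $e^{2x}-1\le7x$ on $[0,1]$, the process $\exp(2Z-7\sum x_ge^{-\ell})$, accumulated over premature votes, is a supermartingale. Lemma 2(b) then gives $\mathbb Ee^{2Z}\le e^{14\epsilon F_i}\le e^{F_i}$, and Markov's inequality gives $\rho_i\le e^{2d-F_i}$.

If $h_i\ge d$, fix $d$ hard groups. For $\hat u_{\rm s}\ge u$, one of them must receive a premature vote of at least $u$. By Lemma 2(b), this has probability at most $2d\epsilon$. In summary,

$$\rho_i\le\min\{1,e^{2d-F_i}\},\qquad\text{and}\qquad\rho_i\le2d\epsilon\ \text{ if }h_i\ge d.\tag{8}$$

**The lenient sweep.** Let $E_0$ be the event that a guarded vote of $g^*$, in any lenient sweep, returns at least $u$. Soundness and Lemmas 1(a) and 2(b) give $P(E_0)\le\sum_{i\ge5}2\epsilon/i^2\le\epsilon$.

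Consider the lenient sweep of epoch $i$. For easy $g$, let $\bar t_g=\min\{t\ge\log_2n_g^\circ:\xi_{g,t}>\epsilon\}$. By Lemma 1(b), a vote of $g$ at step $\bar t_g$ returns at least $u$. So $g$ can enter scale $j$ while low only if $\bar t_g\ge j$. Let $N_j$ count the easy groups with $\bar t_g\ge j$. These counts are nonincreasing in $j$ and independent of $(\xi_{g^*,t})_t$. Moreover,

$$\sum_j2^j\,\mathbb EN_j\le\sum_{g\text{ easy}}n_g^\circ\Big(1+\frac1{1-2\epsilon}\Big)\le3bS_i.\tag{9}$$

Suppose that $E_0$ fails and that the sweep ends with $y_{g^*}\ge u$ and $\hat u_{\rm l}\ge u$. Then $g^*$ starts low. Let its first vote of at least $u$ have step $t$, scale $j$ and rank $r$. This vote is unguarded, so $r>d$. Lemma 2(c) gives $r\le h_i+N_j$.

*Case 1: $N_j\ge1$.* Then $r\le2F_iN_j$. By Lemma 1(a) and equation 6,

$$\xi_{g^*,t}>1-2\epsilon F_i\,e^{-(t-j)}N_j2^j/b.$$

Let $E_i$ be the event that this inequality holds for some $t\ge0$, with $j=\min(t,J_i)$. Independence, a union bound over $t$ and equation 9 give $P(E_i)\le12\epsilon F_iS_i$.

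*Case 2: $N_j=0$.* Then $h_i\ge r>d$. Let $j'\ge j$ be the largest scale that at least $d$ groups enter while low. The first $d$ entrants to $j'$ are low by Lemma 2(c), and they are hard because $N_{j'}=0$.

Every vote that these groups receive from then on while low is guarded. At scale $j'$ their ranks are at most $d$. At a larger scale there are fewer than $d$ low entrants, and these come first. At most $m$ groups end low, so one of the $d$ groups, say $g$, is lifted to level $u$ or above by a guarded vote. As $y_g\ge z_g$ throughout the sweep, $z_g$ reaches $u$ for the first time in epoch $i$. Call this last event $E_{g,i}$. For fixed $g$, these events are disjoint in $i$.

**Summing over epochs.** Each strict sweep is independent of all lenient sweeps. The probability that $g^*$ is ever certified at level $u$ is therefore at most

$$\epsilon+12\epsilon\sum_i\rho_iF_iS_i+\sum_g\sup\{\rho_i:\ g\text{ is hard in epoch }i,\ h_i>d\},\tag{10}$$

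where $\sup\emptyset=0$.

Let $\phi(x)=2d$ for $x\le2d$ and $\phi(x)=xe^{2d-x}$ otherwise. This function is nonincreasing, and $\rho_iF_i\le\phi(F_i)$ by equation 8. Equation 7 gives

$$\sum_i\rho_iF_iS_i\le2\sum_i\phi(F_i)(F_i-F_{i+1})\le2\int_0^\infty\phi=2(4d^2+2d+1)\le14d^2.$$

Next, order the groups by decreasing $n_g^\circ$. Whenever the $k$-th group is hard, $F_i\ge k$. By equation 8, the last sum in equation 10 is at most

$$\sum_{k\ge1}\min\{2d\epsilon,e^{2d-k}\}\le4d^2\epsilon+\sqrt{2d\epsilon}\sum_{k\ge1}e^{-k/2}\le4d^2\epsilon+3\sqrt{d\epsilon}.$$

So equation 10 is at most $173d^2\epsilon+3\sqrt{d\epsilon}$. Since $d^3\epsilon\le(\delta/6)^3$ and $\delta\le1/2$, the sum of these bounds over the $d$ critical groups is at most $\delta$.

**The other groups.** Suppose that no critical group is ever certified at its first unsafe level. Certified levels form prefixes, so all certificates of critical groups are safe. Let a noncritical group $g$ be certified at level $u'$. In that epoch $\min(\hat u_{\rm s},\hat u_{\rm l})\ge u'$, so all but at most $m$ groups are certified at $u'$. These include a critical group $g'$. Hence $u'<u^\star_{g'}\le u_g^\star$, and $u'$ is safe for $g$.

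For prediction-powered probes, the critical groups do not depend on the pools. The at most $d$ pool bounds needed in Proposition 1 hold together with probability at least $1-\delta_U$. Apply the argument above conditionally on the pools. □

### A.4 PROOF OF THEOREM 2

Since $\ell_0\le C\log(d/\delta)$, we may replace $\log(d/\delta)$ by $\ell_0$ in $\Psi$. Put $j_g=\lfloor\log_2n_g\rfloor$ for $g\in\mathcal G$ and $j^*=\max_{\mathcal G}j_g$. Consider an epoch with $b\ell_0\ge C_0\Psi$, where $C_0$ is a large absolute constant.

**The top scale is large enough.** Let $x=b\ell_0/(dn_{\max})$. Then $x\ge C_0(\ell_0+\log\log(16n_{\max}))$. From $2^i\le xdn_{\max}$ we get $\log i\le C(\log x+\ell_0+\log\log(16n_{\max}))$. For large $C_0$, it follows that $x\ge32(\ell_0+\omega_i)$. By equation 2, $J_i\ge j^*$.

**Which votes are requested.** Fix either sweep of this epoch and condition on the past. For $g\in\mathcal G$, let $\bar t_g=\min\{t\ge j_g:\xi_{g,t}>\epsilon\}$. By Lemma 1(b), $t_g\le\bar t_g$ as long as $g$ is low. For $g\notin\mathcal G$, put $j_g=j^*$ and $\bar t_g=\max_{g'\in\mathcal G}\bar t_{g'}$.

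There are at most $d$ guarded votes at scale $J_i$. So with probability at least $1-d\epsilon$, no member of $\mathcal G$ is retired while low. The next two bounds hold on this event.

While $\hat u<u$, at least $d$ groups have $y_g\le\hat u$, so a low member of $\mathcal G$ is eligible. The chosen group has the smallest counter among eligible groups. Hence every request made while $\hat u<u$ has $t\le\bar t_g$. Let $\Gamma$ be the total charge of these requests, including a refused one. The sweep can end with $\hat u<u$ only if $\Gamma>b\ell_0$.

**The total charge.** For $t\ge0$, define

$$q_t=\frac16\sum_k\big(\pi_k+\mathbf 1\{k=j^*\}\big)2^{-|t-k|},\qquad\psi_t=2^t\Big(\ell_0+1+\log\frac1{q_t}\Big).$$

Then $\sum_tq_t\le1$. By equation 3, a request with step $t$, scale $j$ and rank $r$ has charge at most

$$\psi_t+2^j\log_+\frac{q_tb}{r2^j}+2^j\omega_i\mathbf 1\{r\le d\}.$$

Each rank occurs at most once among the requests with step $t$, and $\sum_{r\ge1}\log_+(a/r)\le\int_0^a\log(a/r)\,dr=a$. So the middle terms total at most $b\le b\ell_0/8$. Because of retirement, each scale has at most $d$ guarded requests. So the last terms total at most $2d\omega_i2^{J_i}\le b\ell_0/16$. Therefore

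$$\Gamma\le\frac{3b\ell_0}{16}+\Gamma_0+\Xi,\qquad\Gamma_0=\sum_{g=1}^K\sum_{t\le j_g}\psi_t,\qquad\Xi=d\sum_{g\in\mathcal G}\sum_{j_g<t\le\bar t_g}\psi_t.$$

The factor $d$ in $\Xi$ also covers the steps beyond $j^*$ of the $m$ groups outside $\mathcal G$.

For $g\in\mathcal G$, we have $q_t\ge\pi_{j_g}2^{-|t-j_g|}/6$ and $P(\bar t_g\ge j_g+k)=\epsilon^k$. For the other groups we use $q_t\ge2^{-|t-j^*|}/6$. Summing the geometric series and using $\sum_{\mathcal G}n_g\log(1/\pi_{j_g})=H\,\mathrm{Ent}$ gives

$$\Gamma_0\le CH(\ell_0+\mathrm{Ent})+Cmn_{\max}\ell_0,\qquad\mathbb E\,\Xi\le Cd\epsilon H(\ell_0+\mathrm{Ent}).$$

For large $C_0$, these are at most $b\ell_0/4$ and $d\epsilon b\ell_0$. Then $\Gamma>b\ell_0$ forces $\Xi>b\ell_0/2$, which has probability at most $2d\epsilon$.

**Conclusion.** Given the past, both sweeps end with $\hat u\ge u$ with probability at least $1-6d\epsilon\ge1-\delta/4$. In that case at least $K-m$ groups are certified at level $u$.

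Let $i_1$ be the first integer with $2^{i_1}\ell_0\ge C_0\Psi$. By Lemma 1, epoch $i$ uses at most $256\cdot2^i\ell_0$ labels. So the epochs up to $i_1+k$ use at most $1024\,C_02^k\Psi$ labels. Epochs $i_1,\dots,i_1+k$ all fail with probability at most $(\delta/4)^{k+1}$. This proves the tail bound, and summing it proves the bound on the mean. □

**The size of the entropy.** If $j$ has law $\pi$, then $P(j^*-j\ge k)\le2K2^{-k}$. Hence $\mathbb E(j^*-j)\le3+\log_2K$. A nonnegative integer variable with mean $a$ has entropy at most $1+\log(1+a)$, by comparison with the geometric law. This gives the bound stated in Section 2.

### A.5 PROOFS OF PROPOSITION 1 AND COROLLARY 1

Condition on the pools, and let $k$ be the block length.

**Soundness.** At level $u_g^\star\le M$, the increment has positive mean for every $\lambda$. Fix $\lambda$, and let $\sigma^2$ be the variance of the increment. We claim that a block sum is at most $-10W$ with probability at most $0.6$.

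If $\sigma\sqrt k\le10W$, Cantelli's inequality gives the bound $1/2$. Otherwise we use the Berry–Esseen inequality with constant $1/2$ (Shevtsova, 2011). It places the distribution function of a standardized i.i.d. sum within $\mathbb E|D-\mathbb ED|^3/(2\sigma^3\sqrt k)$ of the normal one. This error is at most $W/(\sigma\sqrt k)\le0.1$, so the sum is at most its mean with probability at most $0.6$.

Each block sum is affine in $\lambda$, so the coefficients accepted by a block form a closed subinterval of $[0,1]$. If the eight intervals intersect, the left endpoint of one of them lies in the other seven. For each choice of that block, condition on its data and use independence. Level $u_g^\star$ thus passes with probability at most $8(0.6)^7<1/4$.

**Power.** Fix an admissible $\lambda$. Let $\sigma$ be the largest standard deviation and $\gamma$ the smallest margin over levels up to $u$. Put $\zeta=w[L-\alpha-\lambda(\tilde L-\alpha)]$, and let $\mathbb G(B)$ be the centered block sum of $\zeta\mathbf 1_B(X)$.

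For nested sets $B_1\subseteq\dots\subseteq B_s$ with $Q_g(B_s)\le1/2$, we have

$$\mathbb E\max_l|\mathbb G(B_l)|\le4\sqrt{k\,\mathbb E[\zeta^2\mathbf 1_{B_s}]}\le4\sqrt{2k\operatorname{Var}(\zeta\mathbf 1_{B_s})}.\tag{11}$$

The first step is symmetrization followed by Doob's $L^2$ inequality, since given the data the Rademacher sums form a martingale in $l$. The second uses $(\mathbb E\,\zeta\mathbf 1_B)^2\le Q_g(B)\,\mathbb E\,\zeta^2\mathbf 1_B$.

Let $\mathcal A_1\subseteq\dots\subseteq\mathcal A_u$ be the acceptance regions. Apply equation 11 to those of $Q_g$-mass at most $1/2$. For the others, write $\mathbb G(\mathcal A_{u'})=\mathbb G(\mathcal A_u)-\mathbb G(\mathcal A_u\setminus\mathcal A_{u'})$. These differences are nested and have mass below $1/2$, and the corresponding variables have standard deviation at most $2\sigma$. Hence

$$\mathbb E\max_{u'\le u}|\mathbb G(\mathcal A_{u'})|\le(4\sqrt2+1+8\sqrt2)\,\sigma\sqrt k\le18\sigma\sqrt k.$$

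Suppose that $k\ge20W/\gamma$ and $k\ge1152^2\sigma^2/\gamma^2$. By Markov's inequality, the maximum exceeds $k\gamma/2$ with probability at most $1/32$ in each block. So with probability at least $3/4$, all block sums at all levels up to $u$ are at most $-k\gamma/2\le-10W$.

Since $1152^2<2^{21}$, any $k\ge2^{21}\kappa_g(u)$ meets both conditions for a near-minimizing $\lambda$. Taking $k$ to be the smallest such power of two gives a probe of size $8k\le2^{25}\kappa_g(u)$. This proves the proposition.

For the corollary, apply Theorem 2 to the requirements $2^{25}n_g$. This scaling leaves $\mathrm{Ent}$ unchanged and multiplies $\Psi$ by at most a constant. □

### A.6 PROOF OF THEOREM 3

Permute the group names uniformly at random before running the certifier. The resulting certifier is $\delta$-valid and equivariant, and its cost $T$ has mean $\bar T$. We may assume that $\bar T$ is finite. Let $T_g$ count the labels from group $g$ up to time $T$, and put $a_g=\mathbb ET_g/n_g$ for the finite types. Let $P$ be the law of the run. For a nonempty set $S$ of groups of finite type, let $P_S$ be the law when their types are changed to $\infty$.

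**Two facts.** First, under any of these laws, some group of type $\infty$ is certified with probability at most $\delta$. To see this, replace $\eta_0$ by $\eta_0+\beta Av$ in all such groups, which makes them unsafe. Apply validity at a finite horizon, let $\beta\downarrow0$, and then let the horizon grow. In particular $P_S(T<\infty)\le\delta$, since at least $d$ groups have type $\infty$ under $P_S$.

Second, the bound $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$ shows that a label from $g\in S$ contributes divergence at most $1/n_g$ at every input. For an event $E\subseteq\{T<\infty\}$ determined by the run up to $T$, the chain rule and data processing give

$$\sum_{g\in S}a_g\ge\mathrm{kl}\big(P(E),P_S(E)\big)\ge P(E)\log\frac1{P_S(E)}-\log2,\tag{12}$$

as in Kaufmann et al. (2016, Lemma 1). No termination under $P_S$ is needed, because one can apply the bound to $E\cap\{T\le t\}$ and let $t\to\infty$.

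**The multiplicity term.** Let $E$ be the event that $T<\infty$ and that, at time $T$, group $g$ is certified and none of the original $m$ groups of type $\infty$ is. Then $P(E)\ge1-\delta$. Under $P_{\{g\}}$, these $d$ groups are exchangeable. The $d$ versions of $E$ are disjoint and have total probability at most $\delta$, so $P_{\{g\}}(E)\le\delta/d$. Equation 12 gives

$$a_g\ge\tfrac{15}{16}\log(d/\delta)-\log2\ge\tfrac12\log(d/\delta)>1.\tag{13}$$

**Windows.** The event $\{T<\infty,\ T_g\le n_g/32\}$ is determined by the run cut off before $g$ receives more than $n_g/32$ labels. The divergence between $P$ and $P_{\{g\}}$ on this truncated run is at most $1/32$. Pinsker's inequality gives $P(T_g\le n_g/32)\le\delta+1/8\le3/16$. If $a_g\le a$, Markov's inequality then gives

$$P(T_g\in I_g)\ge3/4,\qquad I_g=[n_g/32,\ 16an_g].\tag{14}$$

If the types lie in distinct dyadic bins and $a\ge1$, any number belongs to at most $\log_2(512a)+2\le11a$ of these windows.

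**The entropy term.** Let $S$ consist of $k$ groups from distinct bins, each with $a_g\le a$, and put $s=\lceil k/2\rceil$. Let $E$ be the event that $T<\infty$ and $T_g\in I_g$ for at least $s$ groups in $S$. Equation 14 and Markov's inequality give $P(E)\ge1/2$.

Under $P_S$, the groups in $S$ are exchangeable. So we may match their counts to the windows by a uniform permutation. A union bound over the $s$ matched counts and their windows gives

$$P_S(E)\le\binom ks(11a)^s\frac{(k-s)!}{k!}=\frac{(11a)^s}{s!}\le\Big(\frac{11ea}s\Big)^s.$$

By equation 12, $2sa\ge ka\ge\frac s2\log\frac s{11ea}-\log2$. Therefore $k\le2s\le88\,e\,a\,e^{4a}\le e^{10a}$.

Let $\beta_j$ be the smallest $a_g$ in a nonempty bin $j$. We have shown that the $k$-th smallest $\beta_j$ is at least $\frac1{10}\log k$. Each $\beta_j$ also exceeds one, so

$$\sum_je^{-21\beta_j}\le e^{-1}\sum_{k\ge1}k^{-2}<1.$$

Gibbs' inequality yields $H\,\mathrm{Ent}\le21H\sum_j\pi_j\beta_j\le21\bar T$. Equation 13 gives $H\log(d/\delta)\le2\bar T$. Adding the two bounds proves (a).

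**The iterated logarithm.** Let $g$ be the group of type $2^j$. The law $P_{\{g\}}$ does not depend on $j$. Put $a=\frac18\log N$, and suppose that $\bar T<a2^j$. Then $1<a_g\le a$. Equations 12 and 14 give $P_{\{g\}}(T<\infty,\ T_g\in I_g)\ge e^{-3a}$.

The windows for distinct $j$ overlap at most $11a$ times, so these probabilities sum to at most $11a\delta\le e^a$. There are thus at most $e^{4a}=\sqrt N$ such values of $j$. This proves (b). □

### A.7 PROOF OF THEOREM 4

Let $\eta_g$ be the conditional error probability in group $g$. Since $n_g\ge4/v_0$, we have $\eta_0/2\le\eta_g\le\eta_0$, and so $\eta_g(1-\eta_g)\ge v/2$.

The likelihood ratio $\Lambda_g=dP_{\{g\}}/dP$ is a product over the $B_g$ labels from group $g$. Under $P$, each factor has conditional mean one. Its conditional second moment is

$$1+\frac{(\eta_0-\eta_g)^2}{\eta_g(1-\eta_g)}\le1+\frac2{n_g}.$$

Hence $\mathbb E\Lambda_g^2\le e^{2B_g/n_g}$, and $\mathbb E\Lambda_g\Lambda_{g'}=1$ for $g\ne g'$.

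Let $a$ be the $r$-th smallest ratio $B_g/n_g$. Let $\bar P$ be the average of $P_{\{g\}}$ over the $r$ groups with the smallest ratios. Then $\chi^2(\bar P\,\|\,P)\le(e^{2a}-1)/r$.

All targets are certified with probability at least $3/4$ under $P$. Under $\bar P$, this probability is at most $\delta$, by the first fact in Appendix A.6. The total variation distance is therefore at least $1/2$, which forces $\chi^2(\bar P\,\|\,P)\ge1$. Thus $a\ge\frac12\log r$. The rearrangement inequality now gives $\sum_gB_g\ge\frac12\sum_rn_r\log r$. □
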